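# An Integral Test for Sample Size in Finite Vapnik-Chervonenkis Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

For a fixed hypothesis space, target and distribution, let $m_0(\epsilon,\delta)$ be the number of examples after which, with probability greater than $1-\delta$, every consistent hypothesis has error at most $\epsilon$. Fix $d\ge1$ and $\delta\in(0,1)$, and assume the usual measurability conditions. It is shown that a positive non-increasing function $g$ satisfies $g(\epsilon)\le m_0(\epsilon,\delta)$ for all small $\epsilon$, in some problem of Vapnik-Chervonenkis dimension at most $d$, if and only if

$$\int_0^{1/2}\left(\frac{\epsilon}{\ln(1/\epsilon)}\right)^{d-1}e^{\epsilon g(\epsilon)}\,d\epsilon<\infty .$$

One explicit countable hypothesis space serves for all such $g$.

Keywords: consistent learning, Vapnik-Chervonenkis dimension, sample size, lower bound, integral test.

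## 1 Introduction

A learner who may return any hypothesis consistent with the sample is safe only when all the consistent hypotheses are accurate. In Vapnik-Chervonenkis dimension $d$ [VaCe] this happens after $O((d\ln(1/\epsilon)+\ln(1/\delta))/\epsilon)$ examples [BEHW]. Shawe-Taylor, Anthony and Biggs [STAB] tuned the double sample argument of [HaWe] and showed, for $d>1$, that

$$\frac{1}{\epsilon(1-\sqrt\epsilon)}\big[2d\ln(6/\epsilon)+\ln(2/\delta)\big] \tag{1}$$

examples are enough. Throughout we write

$$\ell_1=\ln(1/\epsilon),\qquad \ell_2=\ln\ell_1,\qquad \ell_3=\ln\ell_2 .$$

For constant confidence and small $\epsilon$, Komlós, Pach and Woeginger [KPW] obtained the bound $\epsilon^{-1}(d\ell_1+2d\ell_2+O(d))$. Later refinements of the double sample appear in [Cato] and [LLM]. In the other direction, [KPW] gives spaces of dimension $d\ge2$ which need $(d-2+2/(d+2)-o(1))\ell_1/\epsilon$ examples, even when these are hand-picked; see also [AuOr]. A learner who may leave the hypothesis space can avoid the factor $\ell_1$ [Hann], but our subject is the worst consistent hypothesis.

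These lower bounds use a new distribution for each $\epsilon$. The definition of learnability in [STAB] fixes the space, the target and the distribution first, and then asks for a function $m_0(\epsilon,\delta)$. How large can this function be? Lower bounds for a fixed problem were studied by Schuurmans [Schu] and by Antos and Lugosi [AnLu], and systematically in [BHMHY] and [BHMST]. The closest work is that of Hanneke and Xu [HaXu]. They determined which spaces admit a fixed distribution under which the worst consistent hypothesis has error of order $(\ln m)/m$. Their lower bounds hold up to constant factors, and for infinitely many sample sizes $m$.

For fixed $d$ and $\delta$, we characterise the non-increasing functions which some single problem dominates at all small $\epsilon$ (Theorem 5.1). In particular, for each $\gamma>0$ there is a problem of dimension at most $d$ which needs

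$$\epsilon^{-1}\big(d\ell_1+(d-2)\ell_2-(1+\gamma)\ell_3\big)$$

examples for all small $\epsilon$, and for $\gamma=0$ there is none. If the problem has to be hard only along a sequence of accuracies, the critical coefficient of $\ell_2$ rises from $d-2$ to $d$.

The reason is that the growth function is a single budget, which all accuracies have to share. There are about $\ell_1^2$ essentially different accuracies above $\epsilon$, and this accounts for the loss of $2\ell_2$. A disjoint union of hard problems would suffer this loss in each of the $d$ dimensions. Our example suffers it once, because it reuses $d-1$ of the dimensions across accuracies.

## 2 Definitions and Preliminary Results

A *problem* consists of a probability space $(X,\mu)$, a target concept $c$ and a set $H$ of hypotheses. Its *dimension* is $\mathrm{VCdim}(H)$. We identify each hypothesis with the set on which it differs from $c$, which leaves the dimension unchanged. Thus $h$ has error $\mu(h)$, and it is consistent with a sample when it *misses* the sample, that is, contains none of its points.

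We assume that $H$ is countable, or that $X$ and an index set for $H$ are standard Borel spaces in which the relation $x\in h$ is Borel. All the events below are then universally measurable. The symbols $\ln$ and $\log$ stand for logarithms to the bases $e$ and $2$, and $d\ge1$ is a fixed integer.

Following [STAB], the *haziness* $Z_m$ is the supremum of $\mu(h)$ over those $h\in H$ which miss the first $m$ points of an independent sequence drawn from $\mu$. An empty supremum is $0$. Put

$$p(m,\epsilon)=\Pr(Z_m>\epsilon).$$

This is non-increasing in both arguments.

**Definition 2.1 :** *The sample size $m_0(\epsilon,\delta)$ of a problem is the least positive integer $m$ with $p(m,\epsilon)<\delta$.*

A *Poisson sample* $S_a$ consists of $N$ independent points, where $N$ is Poisson with mean $a$. Its restrictions to disjoint sets are independent, and the union of independent copies of $S_a$ and $S_b$ is a copy of $S_{a+b}$.

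**Lemma 2.2 :** *Let $G$ be a family of sets and $m$ a positive integer. Let $u$ be the probability that some member of $G$ misses $m$ independent points, and $\tilde u$ the probability that some member misses $S_m$. Then $u\le2\tilde u$ and $1-u\le2(1-\tilde u)$.*

**Proof :** The probability for $n$ points is non-increasing in $n$. A Poisson variable $N$ with integer mean $m$ has median $m$ [Choi], so $\Pr(N\le m)$ and $\Pr(N\ge m)$ are both at least $1/2$. ∎

Let $\Pi_G(\mathbf x)$ be the number of $0$–$1$ patterns which $G$ induces on a sample $\mathbf x$. Let $\pi_n$ be its expectation for $n$ independent points, and put

$$F_G(a)=\mathbb E\,\Pi_G(S_a)=\sum_{n\ge0}e^{-a}\frac{a^n}{n!}\pi_n .$$

We use two known facts about a set $V\subseteq\{0,1\}^n$ of dimension at most $d$. Its size is at most $\sum_{i\le d}\binom ni$ [Saue]. Also, at most $d|V|$ unordered pairs of its elements differ in exactly one coordinate [HLW].

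**Lemma 2.3 :** *If $\mathrm{VCdim}(G)\le d$, then $a^{-d}F_G(a)$ is non-increasing in $a>0$, and is at most $(e/d)^d$ for $a\ge d$.*

**Proof :** Deleting the $i$th point of $\mathbf x$ lowers $\Pi_G(\mathbf x)$ by the number of pairs of patterns which differ only in coordinate $i$. Summing over $i$ and taking expectations gives $n(\pi_n-\pi_{n-1})\le d\pi_n$. Hence

$$aF_G'(a)=\sum_{n\ge1}e^{-a}\frac{a^n}{n!}\,n(\pi_n-\pi_{n-1})\le dF_G(a),$$

which is the first claim. Since $\mathbb E\binom Ni=a^i/i!$, for $a\ge d$ we have

$$F_G(a)\le\sum_{i\le d}\frac{a^i}{i!}\le\Big(\frac ad\Big)^d\sum_{i\le d}\frac{d^i}{i!}\le\Big(\frac{ea}d\Big)^d. \qquad ∎$$

The next lemma takes the place of the double sample argument. It is an instance of the Mecke formula for Poisson processes [LaPe]. Let $A_j(G,S)$ be the set of $\mathbf y\in X^j$ for which some member of $G$ contains every point of $\mathbf y$ and misses $S$. Put

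$$\Phi_{G,a}(S)=\sum_{j\ge0}\frac{a^j}{j!}\,\mu^j\big(A_j(G,S)\big).$$

**Lemma 2.4 :** *We have $F_G(a)=\mathbb E\,\Phi_{G,a}(S_a)$. Consequently, if $\mathrm{VCdim}(G)\le d\le a$, the probability that some member of $G$ of measure at least $z$ misses $S_a$ is at most $(ea/d)^de^{-az}$.*

**Proof :** Let $q_{i,j}$ be the probability that a specified pattern with $i$ zeros and $j$ ones is induced on $i+j$ independent points. Then $\pi_n=\sum_j\binom njq_{n-j,j}$, so

$$F_G(a)=\sum_{i\ge0}e^{-a}\frac{a^i}{i!}\sum_{j\ge0}\frac{a^j}{j!}\,q_{i,j}=\mathbb E\,\Phi_{G,a}(S_a).$$

If $h\in G$ misses $S$, then $A_j(G,S)\supseteq h^j$ for all $j$, and so $\Phi_{G,a}(S)\ge e^{a\mu(h)}$. Now apply Markov's inequality and Lemma 2.3. ∎

By Lemmas 2.2 and 2.4, every problem of dimension at most $d$ satisfies

$$p(m,\epsilon)\le2(em/d)^de^{-\epsilon m}\qquad(m\ge d). \tag{2}$$

## 3 Summing over the Accuracy

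We now show that one problem cannot come close to equality in (2) at many accuracies. Put $L(\epsilon)=d\ln(1/\epsilon)+8d$, and let $W(\epsilon)$ be the set of integers $m$ with

$$L(\epsilon)/2\le\epsilon m\le2L(\epsilon).$$

**Theorem 3.1 :** *Every problem of dimension at most $d$ satisfies*

$$\int_0^1\max_{m\in W(\epsilon)}\Big\{p(m,\epsilon)\,e^{\epsilon m}\,m^{1-d}\Big\}\,d\epsilon\le13\,(25/d)^d .$$

**Proof :** For $k\ge0$ define

$$J_k=(2^{-k-1},2^{-k}],\qquad H_k=\{h\in H:\mu(h)\le2^{1-k}\},$$

$$b_k=2^{k-1}L(2^{-k}),\qquad a_k=9b_k .$$

The $a_k$ increase, and $a_k2^{-k-1}\ge18d$. Since $L(2^{-k-1})\le\frac98L(2^{-k})$, we have $b_k\le m\le a_k$ whenever $\epsilon\in J_k$ and $m\in W(\epsilon)$.

Let $Y_k$ be the supremum of $\mu(h)$ over those $h\in H_k$ which miss $S_{a_k}$, and let

$$E_k=\mathbb E\big[e^{a_kY_k}\,\mathbf 1\{Y_k>2^{-k-1}\}\big].$$

Stage 1 proves that

$$\sum_{k\ge0}a_k^{-d}E_k\le6(e/d)^d, \tag{3}$$

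and Stage 2 bounds the integral in terms of this sum.

**Stage 1:** Fix $k$ and write $a=a_k$. Fix a sample $S$, and suppose that $h\in H_k$ misses $S$ and has $\mu(h)>2^{-k-1}$. Put $\tau=a\mu(h)$, so that $\tau\ge18d$.

The set $A_j(H_k,S)$ contains $A_j(H_{k+3},S)$. Their difference includes every $\mathbf y\in h^j$ which is not contained in a member of $H_{k+3}$. Therefore

$$\Phi_{H_k,a}(S)-\Phi_{H_{k+3},a}(S)\ge e^{\tau}(1-\theta),$$

where $\theta$ is the probability that a Poisson sample $T$ of mean $\tau$, drawn from $\mu$ conditioned on $h$, is contained in some $h'\in H_{k+3}$.

In that event $h\setminus h'$ misses $T$. It has conditional measure at least $1/2$, because $\mu(h')\le2^{-k-2}<\mu(h)/2$. As $h'$ varies, the sets $h\setminus h'$ form a family of dimension at most $d$. Lemma 2.4 gives

$$\theta\le(e\tau/d)^de^{-\tau/2}\le(18e^{-8})^d<\tfrac12 .$$

The difference of the two $\Phi$'s is non-negative for every $S$. Taking the supremum over $h$, and then the expectation over $S=S_a$, we obtain

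$$E_k\le2\big(F_{H_k}(a_k)-F_{H_{k+3}}(a_k)\big).$$

Put $\sigma_k=a_k^{-d}F_{H_k}(a_k)$. The monotonicity in Lemma 2.3 gives $a_k^{-d}F_{H_{k+3}}(a_k)\ge\sigma_{k+3}$, and so

$$a_k^{-d}E_k\le2(\sigma_k-\sigma_{k+3}).$$

The sum telescopes. Since $0\le\sigma_k\le(e/d)^d$, inequality (3) follows.

**Stage 2:** Let $\epsilon\in J_k$ and $m\in W(\epsilon)$. Let $B$ be the event that some $h\in H_k$ with $\mu(h)>\epsilon$ misses $S_m$. Hypotheses outside $H_k$ have measure greater than $2\epsilon$, so Lemmas 2.2 and 2.4 give

$$p(m,\epsilon)\le2\Pr(B)+2(em/d)^de^{-2\epsilon m}. \tag{4}$$

Form $S_{a_k}$ by adding an independent $S_{a_k-m}$ to $S_m$. Condition on a value of $S_m$ for which $B$ holds, with witness $h$. Then $h$ misses the new points with probability $e^{-(a_k-m)\mu(h)}$, and in that case $Y_k\ge\mu(h)>\epsilon$. Hence

$$\Pr(B)\le\mathbb E\big[e^{(a_k-m)Y_k}\,\mathbf 1\{Y_k>\epsilon\}\big].$$

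As $m\ge b_k$, it follows that

$$\Pr(B)\,e^{\epsilon m}m^{1-d}\le b_k^{1-d}\,\mathbb E\big[e^{a_kY_k}e^{-b_k(Y_k-\epsilon)}\,\mathbf 1\{Y_k>\epsilon\}\big].$$

The right side does not involve $m$. Its integral over $J_k$ is at most $b_k^{-d}E_k=9^da_k^{-d}E_k$. By (3), the first term of (4) contributes at most $12(9e/d)^d$ in all.

The second term of (4) contributes $2(e/d)^dme^{-\epsilon m}$ to the integrand. Since $ve^{-v}$ decreases for $v\ge1$, we have $me^{-\epsilon m}\le\epsilon^{-1}(L/2)e^{-L/2}$, where $L=L(\epsilon)$. Moreover

$$\int_0^1\frac L2\,e^{-L/2}\,\frac{d\epsilon}\epsilon=\frac2d\int_{4d}^\infty ve^{-v}\,dv\le10e^{-4}<\tfrac12 .$$

The total is at most $(12\cdot9^d+1)(e/d)^d\le13(25/d)^d$. ∎

## 4 A Hardest Hypothesis Space

Our hypotheses are built from subsets of the square $[0,1)^2$. Write $x\sim_iz$ when $\lfloor2^ix\rfloor=\lfloor2^iz\rfloor$. Given an integer $s\ge1$ and a number $\rho\ge e^{s+2}$, put

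$$k=\lceil\log\rho-\ln\rho+s\rceil,\qquad\phi(u)=\min\{i\in\mathbb Z:\ i\ge k,\ u<2^{i+1}/\rho\}.$$

A *$(\rho,s)$-staircase* is a set

$$\Gamma(z)=\{(x,u)\in[0,1)^2:\ x\sim_{\phi(u)}z\},\qquad z\in[0,1).$$

For given $\rho$ and $s$, the staircases overlap like the paths from roots to leaves in a forest of binary trees. The variance calculation below is the standard one for percolation on trees; see [Lyon].

**Lemma 4.1 :** *All $(\rho,s)$-staircases have the same area $\tau/\rho$, where*

$$\ln\rho-s-1<\tau<\ln\rho-s+2 .$$

*With probability at least $1-74e^{-s}$, one of them misses a uniform Poisson sample of mean $\rho$ in the square.*

**Proof :** Put $K=\lceil\log\rho\rceil-1$ and $n=K-k$. Then $\ln\rho-s-2<n<\ln\rho-s$, so $n\ge1$. On $[0,1)$ the function $\phi$ takes the values $k,\dots,K$.

The part of a staircase on which $\phi(u)=i$ is a rectangle of width $2^{-i}$, which we call its $i$th step. This step has area $2/\rho$ for $i=k$, area $1/\rho$ for $k<i<K$, and area in $(0,1/\rho]$ for $i=K$. Thus $n+1<\tau\le n+2$, which gives the first claim.

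There are $2^K\ge\rho/2$ staircases, one for each choice of the first $K$ binary digits of $z$. If $V$ of them miss the sample, then

$$\mathbb EV=2^Ke^{-\tau}\ge e^{s-2}/2 .$$

If $z\not\sim_kz'$, then $\Gamma(z)$ and $\Gamma(z')$ are disjoint, and they miss the sample independently. Otherwise, if the staircases are distinct, $z$ and $z'$ first differ in digit $K-r$ for some $0\le r<n$. For given $z$ and $r$ there are $2^r$ such staircases $\Gamma(z')$. The steps $K-r,\dots,K-1$ of $\Gamma(z')$ are disjoint from $\Gamma(z)$ and have total area $r/\rho$. Hence

$$\mathrm{Var}\,V\le\Big(1+\sum_{r\ge0}(2/e)^r\Big)\mathbb EV\le5\,\mathbb EV .$$

By Chebyshev's inequality, $\Pr(V=0)\le10e^{2-s}<74e^{-s}$. ∎

Let $\xi=(x,u)$ and $\xi'=(x',u')$ be points with $u\le u'$. For fixed $s$, call the pair $(\xi,\xi')$ *linked at $\rho$* if $x\sim_{\phi(u)}x'$. The function $\phi$ is non-decreasing in $u$. It is also non-decreasing in $\rho$, since $\log\rho-\ln\rho$ is increasing. These two facts give, respectively:

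- **(L1)** A $(\rho,s)$-staircase which contains $\xi'$ contains $\xi$ if and only if the pair is linked at $\rho$.
- **(L2)** A pair linked at $\rho$ is linked at every smaller value of $\rho$.

We can now define the hypothesis space $U_d$. A *type* is a triple $(s,\rho,\rho')$, where $s$ is a positive integer and $\rho,\rho'\ge e^{s+2}$ are rational. The input space is the disjoint union of one spare point and of blocks $X_1,X_2,\dots$. The block $X_s$ consists of $d-1$ *shared* squares, together with one *private* square for each type $(s,\rho,\rho')$.

A hypothesis of type $(s,\rho,\rho')$ is the union of one $(\rho,s)$-staircase in each shared square of $X_s$ and one $(\rho',s)$-staircase in the private square of that type. The space $U_d$ consists of all hypotheses of all types, and of the empty set, which is the target. It is countable.

**Lemma 4.2 :** $\mathrm{VCdim}(U_d)\le d$.

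**Proof :** Suppose that a set $D$ of $d+1$ points is shattered. Some hypothesis contains $D$; let its type be $(s,\rho,\rho')$. Then $D$ lies in the $d$ squares used by this type. Every hypothesis which meets $D$ has a type with the same $s$.

Suppose first that $D$ meets the private square. Two points $\xi,\xi'$ of $D$ lie in a common square, and we name them so that $\xi'$ is at least as high as $\xi$. The set $D\setminus\{\xi\}$ still meets the private square. So both $D$ and $D\setminus\{\xi\}$ are cut out by hypotheses of type $(s,\rho,\rho')$. This contradicts (L1).

Suppose instead that $D$ lies in the $d-1$ shared squares. Mark one highest point of $D$ in each square which $D$ meets. At least two points $\xi,\zeta$ are unmarked. Let $\xi',\zeta'$ be the marked points of their squares; these may coincide.

Let $D\setminus\{\xi\}$ and $D\setminus\{\zeta\}$ be cut out by hypotheses whose shared staircases have parameters $\rho_1$ and $\rho_2$ respectively. By (L1), the pair $(\zeta,\zeta')$ is linked at $\rho_1$ and not at $\rho_2$. So $\rho_1<\rho_2$ by (L2). The pair $(\xi,\xi')$ is linked at $\rho_2$ and not at $\rho_1$, so $\rho_2<\rho_1$. This is a contradiction. ∎

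**Theorem 4.3 :** *Let $m_j$ be positive integers and $\epsilon_j$ positive reals, and put $v_j=m_j^{-d}e^{\epsilon_jm_j}$. Suppose that*

$$\sum_jv_j<\infty\qquad\text{and}\qquad m_jv_j\to\infty .$$

*Then there is a distribution $\mu$ such that, with probability tending to $1$ as $j\to\infty$, some $h\in U_d$ with*

$$\epsilon_j<\mu(h)<\epsilon_j+4d/m_j$$

*misses a sample of $m_j$ points. In particular $p(m_j,\epsilon_j)\to1$.*

**Proof :** The assumptions imply $m_j\to\infty$. Put $C(s)=(d2^s)^{d-1}e^{d(s+1)}$. Choose positive integers $s_j\to\infty$ so slowly that $\sum v_jC(s_j)$ converges and that, for large $j$,

$$\rho_j:=\frac{m_j}{d2^{s_j}}\ge e^{s_j+2}.$$

After discarding finitely many indices, we may assume that this holds for all $j$, that $m_jv_j\ge e$, and that $\sum2v_jC(s_j)\le1/d$. Choose distinct rationals $\rho_j'$ with

$$m_jv_jC(s_j)\le\rho_j'\le2m_jv_jC(s_j).$$

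Then $\rho_j'\ge e^{s_j+2}$, so the triples $(s_j,\rho_j,\rho_j')$ are distinct types.

Give each shared square of $X_s$ the mass $1/(d2^s)$. Give the private square of the $j$th of these types the mass $\rho_j'/m_j$. Spread each mass uniformly over its square. The shared squares receive $(d-1)/d$ in all, and the private squares at most $1/d$. Put the remaining mass on the spare point.

Let $h$ have the $j$th type. Our choices give

$$0\le(d-1)\ln\rho_j+\ln\rho_j'-d(s_j+1)-\epsilon_jm_j\le\ln2 .$$

Summing the area bounds of Lemma 4.1 over the $d$ squares, we find that

$$\epsilon_jm_j<m_j\mu(h)<\epsilon_jm_j+3d+\ln2 .$$

The sample $S_{m_j}$ has mean $\rho_j$ in each shared square of $X_{s_j}$, and mean $\rho_j'$ in the private square. By Lemma 4.1, some hypothesis of the $j$th type misses it with probability at least $1-74de^{-s_j}$. By Lemma 2.2, the probability for exactly $m_j$ points is at least $1-148de^{-s_j}$. ∎

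## 5 The Integral Test

The two preceding sections combine to give the main theorem.

**Theorem 5.1 :** *Let $d\ge1$, and let $g$ be a positive non-increasing function on $(0,1/2]$. The following are equivalent.*

*(i) For some problem of dimension at most $d$ and some $\delta\in(0,1)$, we have $m_0(\epsilon,\delta)\ge g(\epsilon)$ for all sufficiently small $\epsilon$.*

*(ii) The integral $\displaystyle\int_0^{1/2}(\epsilon/\ell_1)^{d-1}e^{\epsilon g(\epsilon)}\,d\epsilon$ is finite.*

*(iii) There is a distribution for $U_d$ under which, for every $\delta\in(0,1)$, we have $m_0(\epsilon,\delta)\ge g(\epsilon)$ for all sufficiently small $\epsilon$.*

**Proof :** By Lemma 4.2, (iii) implies (i). Stage 1 shows that (i) implies (ii), and Stage 2 that (ii) implies (iii).

**Stage 1:** The integrand is bounded on any interval $[\epsilon_0,1/2]$ with $\epsilon_0>0$. So it is enough to show that $(\epsilon/\ell_1)^{d-1}e^{\epsilon m_0}$ is integrable near $0$, where $m_0=m_0(\epsilon,\delta)$.

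At $m=\lfloor2L(\epsilon)/\epsilon\rfloor$ the bound (2) tends to $0$ with $\epsilon$. We may therefore take $\epsilon$ so small that $\epsilon m_0\le2L(\epsilon)$ and $\ell_1\ge1$. Now put $m=m_0-1$.

If $\epsilon m<L(\epsilon)/2$, then

$$(\epsilon/\ell_1)^{d-1}e^{\epsilon m_0}\le e^{4d+1}\epsilon^{d/2-1},$$

and this function is integrable.

Otherwise $m\in W(\epsilon)$, and $p(m,\epsilon)\ge\delta$ by the definition of $m_0$. Also $\epsilon m\le2L(\epsilon)\le18d\ell_1$. Hence

$$(\epsilon/\ell_1)^{d-1}e^{\epsilon m_0}\le\frac{e\,(18d)^{d-1}}{\delta}\;p(m,\epsilon)\,e^{\epsilon m}m^{1-d},$$

and Theorem 3.1 bounds the integral over these values of $\epsilon$.

**Stage 2:** For $j\ge1$ put $t_j=\sqrt j$, $\epsilon_j=e^{-t_j}$ and $g_j=g(\epsilon_{j+1})$. Then $\epsilon_{j+1}/\epsilon_j\to1$ and $\epsilon_j-\epsilon_{j+1}\sim\epsilon_j/(2t_j)$. On $(\epsilon_{j+2},\epsilon_{j+1}]$ we have $g\ge g_j$, so (ii) gives

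$$\sum_j(\epsilon_j/t_j)^d\,e^{\epsilon_{j+2}g_j}<\infty .$$

The terms are bounded, so $g_j=O(t_j/\epsilon_j)$. It follows that $(\epsilon_j-\epsilon_{j+2})g_j=O(1)$, and hence

$$\sum_j(\epsilon_j/t_j)^d\,e^{\epsilon_jg_j}<\infty. \tag{5}$$

The series (5) also converges when $g_j$ is replaced by $f_j=(d-\frac12)t_j/\epsilon_j$, since its terms are then $t_j^{-d}e^{-t_j/2}$.

Let $m_j=\lceil\max(g_j,f_j)\rceil$. This lies between two positive constant multiples of $t_j/\epsilon_j$. Thus $v_j=m_j^{-d}e^{\epsilon_jm_j}$ is summable. Also $m_jv_j$ is at least a constant multiple of $t_j^{1-d}e^{t_j/2}$, and so tends to infinity. Take the distribution given by Theorem 4.3.

Fix $\delta\in(0,1)$. For large $j$ and $\epsilon\in(\epsilon_{j+1},\epsilon_j]$ we have $p(m_j,\epsilon)\ge p(m_j,\epsilon_j)\ge\delta$. Therefore

$$m_0(\epsilon,\delta)>m_j\ge g_j\ge g(\epsilon). \qquad ∎$$

We first apply the test to bounds which hold at every small accuracy.

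**Corollary 5.2 :** *For each $\gamma>0$ there is a distribution for $U_d$ such that, for every $\delta\in(0,1)$ and all sufficiently small $\epsilon$,*

$$\epsilon\,m_0(\epsilon,\delta)\ge d\ell_1+(d-2)\ell_2-(1+\gamma)\ell_3 .$$

*For every problem of dimension at most $d$ and every $\delta\in(0,1)$,*

$$\liminf_{\epsilon\to0}\big[\epsilon\,m_0(\epsilon,\delta)-d\ell_1-(d-2)\ell_2+\ell_3\big]=-\infty .$$

**Proof :** Let $g(\epsilon)=\epsilon^{-1}(d\ell_1+(d-2)\ell_2-(1+\gamma)\ell_3-C)$, with $\gamma\ge0$ and $C$ constant. Near $0$ this is positive and decreasing, and we extend it to the right as a constant. Near $0$ the integrand in (ii) is $e^{-C}/(\epsilon\,\ell_1\ell_2^{1+\gamma})$. The integral converges for $\gamma>0$, and diverges for $\gamma=0$ whatever the value of $C$. ∎

Along a sequence of accuracies the answer is larger.

**Corollary 5.3 :** *For every problem of dimension at most $d$ and every $\delta\in(0,1)$,*

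$$\epsilon\,m_0(\epsilon,\delta)-d\ell_1-d\ell_2\to-\infty\qquad(\epsilon\to0).$$

*If $\omega(\epsilon)\to\infty$ as $\epsilon\to0$, there is a distribution for $U_d$ under which, for every $\delta\in(0,1)$, this difference exceeds $-\omega(\epsilon)$ along a sequence tending to $0$.*

**Proof :** The function $g=m_0(\cdot,\delta)$ satisfies (i), so its integral is finite. Suppose that $\epsilon g(\epsilon)\ge d\ell_1+d\ell_2-C$ at some small $\epsilon$, where $C>0$. For $\epsilon'$ between $\epsilon(1-1/\ell_1)$ and $\epsilon$, monotonicity gives

$$\epsilon'g(\epsilon')\ge d\ell_1+d\ell_2-C-2d,$$

with $\ell_1,\ell_2$ evaluated at $\epsilon$. This interval has length $\epsilon/\ell_1$, so its contribution to the integral is at least a positive constant depending only on $C$ and $d$. That cannot happen for arbitrarily small $\epsilon$.

For the second claim, choose $\epsilon_j\to0$ with $\omega(\epsilon_j)\ge j$ and $\ell_2(\epsilon_j)\ge j$. Put $m_j=\lceil(d\ell_1+d\ell_2-j)/\epsilon_j\rceil$, with $\ell_1,\ell_2$ evaluated at $\epsilon_j$. Then $v_j$ is within constant factors of $e^{-j}$ and $m_jv_j\to\infty$, so Theorem 4.3 applies. ∎

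There is a corresponding statement for a single infinite sequence of examples.

**Corollary 5.4 :** *In every problem of dimension at most $d$, we have $mZ_m-d\ln m\to-\infty$ with probability $1$. If $\omega(m)\to\infty$, there is a distribution for $U_d$ under which, with probability $1$, we have $mZ_m>d\ln m-\omega(m)$ infinitely often.*

**Proof :** Fix $C>0$ and put $z_m=(d\ln m-C)/m$. This is positive and decreases to $0$ from some index $m^*$ onwards. Let $r(\epsilon)$ be the least $m\ge m^*$ with $z_m\le\epsilon$. Then $\epsilon r(\epsilon)\sim d\ell_1$, so $r(\epsilon)\in W(\epsilon)$ for all $\epsilon$ below some $\epsilon^*$. Also $e^{\epsilon r}r^{1-d}\ge e^{-C}r$ for $r=r(\epsilon)$. By Theorem 3.1, the random variable

$$\int_0^{\epsilon^*}r(\epsilon)\,\mathbf 1\{Z_{r(\epsilon)}>\epsilon\}\,d\epsilon$$

has finite expectation, and so is finite with probability $1$.

Suppose that $m$ is large and $Z_m>z_m+1/m$. For $\epsilon\in(z_m,z_m+1/m)$ we have $m/2\le r(\epsilon)\le m$, and hence $Z_{r(\epsilon)}\ge Z_m>\epsilon$. This interval contributes at least $1/2$ to the integral. The intervals shrink to $0$ as $m$ grows, so a finite integral allows only finitely many such $m$. Thus $\limsup(mZ_m-d\ln m)\le1-C$ with probability $1$, and $C$ is arbitrary.

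For the second claim, choose $m_j\ge e^{2j}$ with $\omega(m_j)\ge j$, and put $\epsilon_j=(d\ln m_j-j)/m_j$. Then $v_j=e^{-j}$, and Theorem 4.3 gives $\Pr(Z_{m_j}>\epsilon_j)\to1$. So infinitely many of these events occur with probability $1$. ∎

Finally we compare these results with (1). In Stage 2 of Theorem 5.1, with probability at least $1/2$ for large $j$, a hypothesis of error between $\epsilon$ and $\epsilon'=\epsilon_j+4d/m_j$ survives $m_j$ examples. Here $\epsilon'=\epsilon(1+O(1/\ell_1))$. That hypothesis survives $r$ further examples with probability at least $(1-\epsilon')^r$. So the problem of Corollary 5.2, with $\gamma=1$, satisfies

$$m_0(\epsilon,\delta)\ge\frac1\epsilon\Big[d\ell_1+(d-2)\ell_2-2\ell_3+\big(1-O(1/\ell_1)\big)\ln\frac1{2\delta}\Big]$$

for all small $\epsilon$ and all $\delta\le1/2$ simultaneously. As $\epsilon\to0$, then, the coefficient of $\ln(1/\delta)$ in (1) cannot be lowered. For fixed $\delta$, the coefficient $2d$ of $\ln(1/\epsilon)$ can be lowered to $d+o(1)$ and no further. Both limits remain in force even if the additive constants may depend on the problem and the bound is required only along some sequence of accuracies tending to $0$.
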